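\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\qat}{\textsc{QuAcq2}}
\newcommand{\fs}{\texttt{FindScope}}
\newcommand{\fc}{\texttt{FindC}}
\newcommand{\gen}{\texttt{GenerateExample}}
\newcommand{\ask}{\mathit{ASK}}
\newcommand{\yes}{\textit{yes}}
\newcommand{\no}{\textit{no}}
\newcommand{\kw}[1]{\textbf{#1}}
\renewcommand{\emptyset}{\varnothing}

\title{One Invariant for Constraint Acquisition\\ with Partial Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algorithm \qat{} of Bessiere et al.\ learns a network of $m$ constraints on $n$ variables from a basis of size $b$ with $O(m\log n+b)$ partial queries. We give a short proof of its correctness and of this bound. The proof rests on one invariant: the learned network lies between the target and the part of the target that has left the basis. It applies to any bounded arity, any example generator, and non-normalized targets. It also exposes a degenerate case in which the original algorithm fails, and shows how to repair it. Finally, we derive the optimality results for the languages built from $=$, $\neq$ and $>$.
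\end{abstract}

\section{Introduction}

A constraint solver is of little use to someone who cannot write a model. Constraint acquisition builds the model from the user's verdicts on examples. When only complete assignments may be submitted, exponentially many queries can be necessary \cite{conacq}. \textsc{QuAcq} \cite{quacq1} avoids this by also submitting partial assignments. Its successor \qat{} \cite{source,journal} allows several target constraints on one scope, and scopes contained in one another. The main result of Bessiere et al.\ \cite[Theorems 1 and 2]{source} is that \qat{} returns a network equivalent to the target after $O(m\log n+b)$ queries.

Related analyses either restrict the target or rely on this result. Tsouros and Stergiou \cite{mquacq} assume a normalized target. Tsouros, Berden and Guns \cite{guided} prove that a variant of the scope-finding function is sound, and appeal to \cite{journal} for its completeness. The recent learner \textsc{FastCA} \cite{fastca} tests the constraints of the basis one by one. Its analysis is brief, but it takes from \cite{journal} the correctness of the procedure \fc{}, which is the difficult part.

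This paper proves the result for \qat{} itself, from the definitions. The proof, in Section~\ref{sec:analysis}, consists of one invariant and one short proposition for each of the two subroutines.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:versus} compares the proof with the original one and says what is borrowed. Section~\ref{sec:main} recalls the algorithm and proves the main theorem. Section~\ref{sec:languages} deduces the remaining theorem of \cite{source}, on simple languages, and Section~\ref{sec:conclusion} concludes.

\section{Background}\label{sec:background}

Let $X$ be a set of $n$ variables with finite domains. The \emph{language} $\Gamma$ is a fixed finite set of relations of arities between $1$ and $k$. A \emph{constraint} applies a relation of $\Gamma$ to a sequence of variables, and its \emph{scope} is the set of these variables. A \emph{network} $C$ is a set of constraints, and $C_Y$ consists of those whose scope is exactly $Y$.

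Assignments may be partial. We write $var(e)$ for the variables assigned by $e$, and $e[Z]$ for the restriction of $e$ to $Z$. A constraint \emph{rejects} $e$, or $e$ \emph{violates} it, if $e$ assigns its whole scope and gives it a forbidden tuple. A network rejects $e$ if one of its constraints does, and \emph{accepts} $e$ otherwise. The complete assignments accepted by $C$ form $sol(C)$, and $\kappa_C(e)$ is the set of members of $C$ that reject $e$. We write
\[
C\Vdash C'
\]
if every assignment, \emph{partial or complete}, that is accepted by $C$ is accepted by $C'$.

The learner receives a network $B$ of size $b$, the \emph{basis}. The user holds a \emph{target} $T\subseteq B$ of size $m$. An assignment is \emph{positive} if $T$ accepts it and \emph{negative} otherwise. The query $\ask(e)$ returns \yes{} exactly when $e$ is positive. A \emph{conflict} is a negative assignment whose proper restrictions are all positive (its variables are called a minimal scope in \cite{mquacq}). A conflict on $Y$ necessarily violates a constraint of $T_Y$, so $|Y|\le k$.

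A \emph{conjunction} is a non-empty set of constraints with a common scope. The \emph{join} of two sets of conjunctions is
\[
\Delta\bowtie\Delta'=\{c\cup d \mid c\in\Delta,\ d\in\Delta'\}.
\]
In \cite{source}, unsatisfiable conjunctions are removed from the result. We call that version the \emph{pruned join}, and we treat both versions at once.

Logarithms are in base 2. The constant $g=|\Gamma|k^k$ bounds the number of constraints whose scope lies within a given set of at most $k$ variables.

\section{The New Proof versus the Original Proof}\label{sec:versus}

All comparisons and statement numbers refer to the arXiv version \cite{source}. We have not checked them against the journal version \cite{journal}.

In \cite{source}, soundness is proved by examining the first wrong conjunction learned. Completeness is proved by following each deleted constraint through the updates of \fc{}. Termination and the query bound have their own proofs. The minimality of the output of \fs{} is taken from its construction. The loop of \fc{} is bounded in detail only for a variant, in the long proof of Proposition~5.

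Three things shorten the argument. First, soundness and completeness become the two sides of one invariant, which only one line of the algorithm can affect. Second, that line is shown to be equivalent to copying $T_Y$ into the learned network, so both sides are checked together and no deleted constraint has to be followed. Third, the loop of \fc{} is bounded by the pigeonhole principle, and termination comes out of the query count.

Two ingredients are borrowed. Proposition~\ref{prop:scope} is the standard analysis of Junker's \textsc{QuickXplain} \cite{junker} (see \cite{bm,rodler} for correctness proofs), adapted to a shrinking basis. The covering property in Proposition~\ref{prop:findc} is essentially the induction hypothesis used in \cite[Proposition~5]{source} to count queries. We observe that it also yields correctness. Both ingredients are proved in full below. The finer dependence on $\Gamma$ stated in that proposition is not part of the main theorem, and we do not revisit it.

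\section{Constraint Acquisition with Partial Queries}\label{sec:main}

\subsection{Description of \qat}

The algorithm of \cite{source} is given below, with its lines numbered consecutively. The basis $B$ and the learned network $L$ are global, and all other variables are local. The function \gen{} returns any assignment accepted by $L$ and rejected by $B$. It may return $\bot$ only if no complete assignment is of this kind. Given a negative example, \fs{} locates a conflict and \fc{} learns the constraints on its scope.

\begin{tabbing}
99\quad\=\quad\=\quad\=\quad\=\kill
\qat$(B)$\\
1\>$L\gets\emptyset$\\
2\>\kw{loop}\\
3\>\>$e\gets\gen(L,B)$; \kw{if} $e=\bot$ \kw{then return} $L$\\
4\>\>\kw{if} $\ask(e)=\yes$ \kw{then} $B\gets B\setminus\kappa_B(e)$\\
5\>\>\kw{else} $\fc(e,\fs(e,\emptyset,var(e)))$\\[1.5ex]
$\fs(e,R,Y)$\\
6\>\kw{if} $\kappa_B(e[R])\neq\emptyset$ \kw{then}\\
7\>\>\kw{if} $\ask(e[R])=\yes$ \kw{then} $B\gets B\setminus\kappa_B(e[R])$ \kw{else return} $\emptyset$\\
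8\>\kw{if} $|Y|=1$ \kw{then return} $Y$\\
9\>partition $Y$ into $Y_1,Y_2$ with $|Y_1|=\lceil |Y|/2\rceil$\\
10\>\kw{if} $\kappa_B(e[R\cup Y_1])=\kappa_B(e[R\cup Y])$ \kw{then} $S_1\gets\emptyset$\\
\>\kw{else} $S_1\gets\fs(e,R\cup Y_1,Y_2)$\\
11\>\kw{if} $\kappa_B(e[R\cup S_1])=\kappa_B(e[R\cup Y])$ \kw{then} $S_2\gets\emptyset$\\
\>\kw{else} $S_2\gets\fs(e,R\cup S_1,Y_1)$\\
12\>\kw{return} $S_1\cup S_2$\\[1.5ex]
$\fc(e,Y)$\\
13\>$\Delta\gets\{\{c\}\mid c\in B_Y\}$; $\Delta\gets\Delta\bowtie\kappa_\Delta(e)$\\
14\>\kw{while} some $f$ on $Y$ accepted by $L$ has $\emptyset\subsetneq\kappa_\Delta(f)\subsetneq\Delta$, choose one and \kw{do}\\
15\>\>\kw{if} $\ask(f)=\yes$ \kw{then} $\Delta\gets\Delta\setminus\kappa_\Delta(f)$; $B\gets B\setminus\kappa_B(f)$\\
16\>\>\kw{else} $S\gets\fs(f,\emptyset,Y)$\\
17\>\>\>\kw{if} $S\subsetneq Y$ \kw{then} $\fc(f,S)$\\
18\>\>\>\kw{else} $\Delta\gets\Delta\bowtie\kappa_\Delta(f)$\\
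19\>pick $c\in\Delta$; $L\gets L\cup c$; $B\gets B\setminus B_Y$
\end{tabbing}

\subsection{Illustration example}\label{sec:example}

The following run shows that the pruned join needs a proviso. Let $x$ and $y$ have domain $\{0,1\}$, and let $B=T=\{x<y,\ y<x\}$. The example $(x,y)=(0,1)$ is negative, and \fs{} returns $\{x,y\}$. Line 13 forms the conjunctions $\{y<x\}$ and $\{x<y,\ y<x\}$.

If both are kept, \fc{} submits $(1,0)$, receives \no{}, and learns $T$. If the second is pruned, \fc{} learns $y<x$ at once and empties the basis. The output then has a solution although $T$ has none. So with the pruned join, the correctness theorem is false unless one excludes targets that contradict themselves on a single scope. No other exclusion is needed.

\subsection{Theoretical analysis}\label{sec:analysis}

If the pruned join is used, we assume that no $T_Y$ is unsatisfiable. Thus, with either join, no subset of $T$ is ever pruned. The invariant is
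\begin{equation}\tag{I}
T\ \Vdash\ L\ \Vdash\ T\setminus B .
\end{equation}
It holds at the start, when $L$ and $T\setminus B$ are empty. A \yes{} answer never removes a constraint of $T$ from $B$, so only line 19 can affect (I). We say that this line \emph{closes} $Y$. A scope of $T$ that has not been closed is \emph{open}. By (I), if $L$ accepts $e$, then every constraint of $T$ violated by $e$ is still in $B$.

\begin{proposition}[\fs]\label{prop:scope}
Assume (I), and let $e$ be a negative assignment on $Y$ accepted by $L$. Then $\fs(e,\emptyset,Y)$ returns a set $S$ such that $e[S]$ is a conflict, and asks at most $2|S|\lceil\log|Y|\rceil$ queries.
\end{proposition}

\begin{proof}
Call a set $Z$ negative or positive according to $e[Z]$. By (I), $Z$ is negative exactly when $\kappa_B(e[Z])$ meets $T$. We show by induction on $|Y|$ that a call in which $R\cup Y$ is negative returns a minimal $S\subseteq Y$ making $R\cup S$ negative.

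If $R$ is negative, line 7 returns $\emptyset$. If $R$ is positive and $|Y|=1$, line 8 returns $Y$. Otherwise, $S_1$ is a minimal subset of $Y_2$ making $R\cup Y_1\cup S_1$ negative. This holds by induction if line 10 makes its call, and because $R\cup Y_1$ is already negative if it does not. Likewise, $S_2$ is a minimal subset of $Y_1$ making $R\cup S_1\cup S_2$ negative. This last set therefore becomes positive when a variable of $S_2$ is removed. It also does when a variable of $S_1$ is removed, since even its superset $R\cup Y_1\cup S_1$ does. The induction is complete.

A call that reaches line 9 has $R$ positive, so it returns a non-empty part of the final set $S$. Calls of equal depth have disjoint sets $Y$. Hence at most $|S|$ calls reach line 9 at each of the $\lceil\log|Y|\rceil$ possible depths. Each has at most two children, each child asks at most one query, and the root asks none.
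\end{proof}

\begin{proposition}[\fc]\label{prop:findc}
Assume (I), and let $e[Y]$ be a conflict accepted by $L$. Then $\fc(e,Y)$ terminates after at most $2^g$ iterations of its loop and preserves (I). Its recursive calls satisfy the same hypotheses.
\end{proposition}

\begin{proof}
We use induction on $|Y|$. By Proposition~\ref{prop:scope}, each call in line 17 receives a smaller conflict accepted by $L$, so it terminates and preserves (I).

\emph{The loop stops.} After an iteration, its example $f$ is rejected by no member of $\Delta$ (line 15), or by $L$ (line 17, by (I), since $S$ is now closed), or by all members of $\Delta$ (line 18). Each of these states is permanent, because $L$ only grows and future members of $\Delta$ are unions of present ones. Each prevents line 14 from choosing $f$ again, or any assignment on $Y$ that violates the same constraints of the initial basis as $f$. There are at most $2^g$ such classes of assignments.

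\emph{Line 19 preserves (I).} The conflict $e[Y]$ violates $T_Y$ and is accepted by $L$. So $Y$ is open, and $\emptyset\ne T_Y\subseteq B_Y$. Call a conjunction \emph{genuine} if it is a subset of $T_Y$. We claim that
\[
\text{the genuine members of $\Delta$ always cover $T_Y$.}
\]
This is true of the initial singletons, and a \yes{} answer removes no genuine member. Every join is made with a conflict on $Y$. This conflict violates $T_Y$, hence some genuine $d\in\Delta$. Each genuine member $a$ is then contained in the genuine member $a\cup d$ of the join, which proves the claim.

When the loop stops, the members of $\Delta$ agree on every assignment accepted by $L$. Since $T_Y$ is the union of one or more of them, they all agree with $T_Y$ on these assignments. Hence $L\cup c$ accepts exactly the same assignments as $L\cup T_Y$. Line 19 thus amounts to adding $T_Y$ to both $L$ and $T\setminus B$, which preserves (I).
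\end{proof}

\begin{theorem}[Correctness and complexity]\label{thm:main}
For every basis $B$ over $\Gamma$ and every target $T\subseteq B$, \qat{} returns a network $L$ with $sol(L)=sol(T)$ after $O(m\log n+b)$ queries. With the pruned join, the same holds provided no $T_Y$ is unsatisfiable, and in particular whenever $T$ has a solution.
\end{theorem}

\begin{proof}
By the two propositions, (I) holds throughout the run, and every call to \fc{} starts from a conflict accepted by $L$. Such a call starts on an open scope of $T$ and closes it, and the calls nested in it have smaller scopes. So there are at most $m$ calls to \fc{}, and at most $m$ negative answers in line 4. There are at most $b$ positive answers in line 4, since each shrinks $B$. The algorithm therefore stops, and the number of queries is at most
\[
b+m\bigl(1+2k\lceil\log n\rceil\bigr)+m\,2^g\bigl(1+2k\lceil\log k\rceil\bigr)=O(m\log n+b).
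\]
When it stops, every solution of $L$ satisfies $B$. With (I), this gives
\[
sol(T)\subseteq sol(L)\subseteq sol(T\setminus B)\cap sol(B)\subseteq sol(T).\qedhere
\]
\end{proof}

\section{Learning Simple Languages}\label{sec:languages}

The main theorem is now proved. We add a proof of Theorem~3 of \cite{source}, which compares \qat{} with an optimal learner.

In this section all variables have the same finite domain $D\subset\mathbb Z$, and $B$ consists of all constraints over $\Gamma$ on two distinct variables. As in \cite{source}, \gen{} returns a solution of $L$ that violates as many constraints of $B$ as possible. The proviso on the pruned join remains in force. The worst case is taken over the targets and over the choices left open by the algorithm, including the partition in line 9.

\begin{theorem}\label{thm:languages}
Let $\emptyset\ne\Gamma\subseteq\{=,\neq,>\}$ and $|D|\ge2$. The worst-case numbers of queries are as follows.
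\[
\begin{array}{ll|cc}
 & & \text{\qat} & \text{optimal learner}\\ \hline
|D|=2, & \Gamma\neq\{>\} & \Theta(n\log n) & \Theta(n\log n)\\
|D|=2, & \Gamma=\{>\} & \Theta(n\log n) & \Theta(n)\\
|D|>2, & \Gamma=\{=\} & \Theta(n\log n) & \Theta(n\log n)\\
|D|>2, & \Gamma\neq\{=\} & \Theta(n^2\log n) & \Theta(n^2)
\end{array}
\]
\end{theorem}

We use four lemmas. The three-valued assignments of Lemma~\ref{lem:lower}, the averaging step of Lemma~\ref{lem:upper} and the strategies of Lemma~\ref{lem:other} come from \cite{source}. Bounding the number of negative examples by the length of a chain of solution sets is an idea developed in general in \cite{chain}.

Let $h=\lfloor n/2\rfloor$ and fix distinct variables $x_1,\dots,x_h,y_1,\dots,y_h$. For $r\in\Gamma$ and $G\subseteq\{1,\dots,h\}^2$, let $T^G=\{r(x_i,y_j)\mid (i,j)\in G\}$.

\begin{lemma}\label{lem:lower}
The lower bounds of the last column hold for every learner.
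\end{lemma}

\begin{proof}
Distinguishing $N$ solution sets takes at least $\log N$ queries. It suffices to give many sets $G$ that can be read off from $sol(T^G)$, as the pairs $(i,j)$ for which $r(x_i,y_j)$ holds in all solutions. In rows 1 and 3, take $r\in\Gamma\cap\{=,\neq\}$ and the $h!$ perfect matchings. In row 2, take the $2^h$ subsets of the diagonal. These choices work because disjoint pairs of variables take their values independently.

In row 4, take $r\in\Gamma\cap\{\neq,>\}$ and values $d_1>d_2>d_3$. Let $\phi_{i,J}$ give $d_2$ to $x_i$ and to the $y_j$ with $j\in J$, give $d_1$ to the other $x$'s, and give $d_3$ to all remaining variables. Among the constraints $r(x_p,y_q)$, it violates exactly those with $p=i$ and $q\in J$. Taking $J=\{j\}$ shows that all $2^{h^2}$ sets $G$ can be read off.
\end{proof}

\begin{lemma}\label{lem:upper}
If $|D|=2$ or $\Gamma=\{=\}$, then \qat{} asks $O(n\log n)$ queries.
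\end{lemma}

\begin{proof}
The number of solutions of any network over $\Gamma$ is zero or a power of $|D|$. Indeed, equalities leave one free value per connected component, and on two values all three relations are systems of linear equations over $\mathbb F_2$.

A negative example in line 4 is rejected by $L$ once line 5 ends. So there are at most $n+1$ of them, and each costs $O(\log n)$ queries.

Let $W$ be the set of constraints of $B$ violated by some solution of $L$. This set never grows. By the first paragraph, each of its members is violated by at least half of $sol(L)$. By averaging, the generated example violates at least half of $W$. Each positive example in line 4 therefore halves $W$, and there are at most $1+\log b=O(\log n)$ of them.
\end{proof}

\begin{lemma}\label{lem:other}
Every $\Gamma\subseteq\{=,\neq,>\}$ can be learned with $O(n^2)$ queries. If $|D|=2$ and $\Gamma=\{>\}$, then $3n$ queries suffice.
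\end{lemma}

\begin{proof}
Three queries on a pair of variables, one for each possible order of the two values, reveal which assignments of this pair are positive. This proves the first claim.

For the second, let $D=\{0,1\}$. A set of variables contains no scope of $T$ exactly when its all-zero assignment is positive. With $n$ queries, greedily build a maximal such set $U$. Each $x\notin U$ shares a constraint with some $u\in U$. Submit the assignment that is $0$ on $U$ and $1$ on $x$. A \yes{} implies a constraint $x>u$ with $u\in U$, and a \no{} implies a constraint $u>x$. Either one forces the value of $x$. All solutions thus extend a known assignment $f$ on $X\setminus U$. Now submit the $2|U|$ extensions of $f$ by one variable. As $U$ is non-empty and contains no scope, the answers determine $sol(T)$.
\end{proof}

For rows 2 and 4, the lower bound on \qat{} is obtained in \cite{source} by charging $\Omega(\log n)$ queries to each call to \fs{}. This needs an argument, because \fs{} asks nothing when $e$ violates just one constraint of $B$.

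\begin{lemma}\label{lem:slow}
In the worst case, \qat{} asks $\Omega(n\log n)$ queries in row 2 and $\Omega(n^2\log n)$ queries in row 4.
\end{lemma}

\begin{proof}
Take $r$ as in Lemma~\ref{lem:lower} and $T=T^G$, where $G$ is the diagonal in row 2 and the set of all pairs in row 4. While at least half of the scopes are open, some complete assignment violates $T$ on at least $h/2$ open scopes and on no closed one. In row 2, satisfy the closed pairs and give equal values to the other variables. In row 4, choose an $x_i$ lying in at least $h/2$ open scopes, and take $\phi_{i,J}$ with $J$ indexing these scopes. All constraints of $L$ lie on closed scopes, where this assignment is positive, so it is a solution of $L$ by (I).

During this phase, every generated example therefore violates at least $h/2$ constraints of $B$. Each negative one closes a single scope, since all scopes have size two. It remains to make each of these $|T|/2$ or more negative examples $e$ cost $\Omega(\log n)$ queries.

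The constraints of $\kappa_B(e)$ cover $v=\Omega(\sqrt n)$ variables. List these constraints, starting with one from $T$. Order the variables by first appearance in the list, with the uncovered ones last, and let line 9 always take $Y_1$ to be the first half of $Y$. Consider a call in which $R=\emptyset$ and $Y$ is an initial segment with $|Y|\ge4$. As $e[Y_1]$ is negative, we get $S_1=\emptyset$, the basis is unchanged, and line 11 calls $\fs(e,\emptyset,Y_1)$. If also $|Y|\le v$, the constraint that introduces the first variable of $Y_2$ lies within $Y$, because $|Y_2|\ge2$, but not within $Y_1$. So line 10 makes its call, which submits $e[Y_1]$. The successive sizes of $Y$ are $\lceil n/2^i\rceil$, and at least $\log v-O(1)$ of them lie between $4$ and $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:languages}]
Lemmas~\ref{lem:lower} and~\ref{lem:slow} give all the lower bounds. Lemma~\ref{lem:upper} gives the upper bound for \qat{} in rows 1 to 3, hence also for the optimal learner in rows 1 and 3. Theorem~\ref{thm:main} gives the upper bound for \qat{} in row 4, since $m\le b=O(n^2)$. Lemma~\ref{lem:other} gives the other two upper bounds.
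\end{proof}

\section{Conclusion}\label{sec:conclusion}

Each call to \fc{} has the effect of moving the target constraints on one scope from the basis to the learned network. Correctness, termination and the $O(m\log n+b)$ bound of \qat{} follow from this fact and from the cost of finding a conflict. The proof uses nothing about how the examples are selected in lines 3 and 14, so it covers every heuristic for these choices. It also shows that the join should keep unsatisfiable conjunctions whenever the target may contradict itself on a single scope.

\end{document}
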